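# Interleave-Division Over-the-Air Federated Multi-Task Learning: Many Tasks at the Channel Cost of One

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study $N$ learning tasks whose compressed updates are superimposed on one uplink and told apart only by random interleavers. We prove an inequality that bounds the inter-task interference for all signals at once and for arbitrary compression matrices. Suppose that task $n$ has a $k_n$-sparse update of length $d_n$, and a compression matrix with $s_n$ rows and entries of size $O(s_n^{-1/2})$ that suffices for this task alone. Time division then takes $\sum_n s_n$ channel uses. We show that superposition takes $O(\max_n s_n+\sum_n k_n\ln(ed_n/k_n))$, where the second term is needed by every linear scheme with the same guarantee. For the discrete cosine transform, at sparsity of order $d/(N\ln N)$ and with $N\ln N=o(\ln d)$, superposition needs a fraction $(1+o(1))/N$ of the channel uses of time division. Random sign scrambling cannot replace the interleavers. One draw of the interleavers serves all training rounds, and the resulting convergence bound has no interference term.

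## I. Introduction

Over-the-air computation lets an edge server (ES) receive the sum of the compressed model updates of many devices in a single transmission [2]. Ma et al. [1] extended this idea to over-the-air federated multi-task learning (OA-FMTL). Each task is compressed by randomly selected and reordered rows of a discrete cosine transform (DCT) matrix, and all tasks share the same channel uses. From experiments with two tasks and a state evolution in the style of [3], they concluded that $N$ tasks need one $N$-th of the resources of time division multiplexing (TDM).

Two features make this conclusion hard to prove. First, the tasks share one transform, so little separates them except the order of the rows. The scheme is thus an analog form of interleave-division multiple access [4]. Second, the matrices stay fixed during training. From the second round on, the gradients depend on them, which the state evolution does not model. We therefore ask for a guarantee that holds for all sparse updates simultaneously.

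Our main result, Theorem 1, bounds the interference between independently interleaved signals. The compression matrices are arbitrary, and no logarithm of the block length or of the number of tasks is lost. As a consequence, the cost of $N$ tasks is the *larger* of the cost of one task and the information-theoretic minimum for all of them (Theorem 2). Any excess length of a structured compression matrix is paid once instead of $N$ times. For the DCT, this identifies a regime in which the factor $N$ reported in [1] is asymptotically exact (Theorem 4).

Sharp thresholds for demixing are known when the signals are fixed in advance and rotated by Haar matrices [5]. Among uniform guarantees for structured matrices, the closest work is that of Romberg and Neelamani [6]. They separate superimposed random convolutions of total sparsity $K$ and total length $D$ from $O(K\ln^5D)$ samples. Related bounds for one signal are based on chaos processes in random signs [7], [8], and these also carry extra logarithms. Random permutations between orthogonal transforms have been used for dimension reduction of a single signal in [9]. We show that signs alone must lose a factor that grows with the dimension, whereas interleavers attain the optimal order $K\ln(eD/K)$.

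The proof has two parts. The first describes an interfering signal at increasing accuracy by a mistake-driven procedure, as in [10]. One potential pays for all accuracy levels. This device is used by Burstein, Iosevich and Krause [11], who trace it to earlier work, and we do not claim it as new. The second part is the new step. It reveals the interleavers row by row and shows that collisions between large entries are rare enough to pay for the description. It draws on the separate treatment of large products in [12] and on the quadratic offsets used in learning theory [13].

*Notation:* $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $\mathbf 1$ is the all-one vector. The letters $C,C_1,C_2,c_0$ denote positive absolute constants, and $C$ may change from line to line.

## II. System Model

### A. Federated Multi-Task Learning

An ES and $M$ devices minimize

$$\mathcal L(\theta)=\sum_{n=1}^N\mathcal L_n(\theta_n),\qquad \theta_n\in\mathbb R^{d_n},\tag{1}$$

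where $\mathcal L_n$ is a weighted average of local losses. In round $t$, each scheduled device sparsifies its local gradients, with or without error accumulation. Let $g_n^{(t)}$ be the weighted sum of these sparse vectors for task $n$, and let $g^{(t)}=(g_1^{(t)},\dots,g_N^{(t)})\in\mathbb R^D$, where $D=\sum_nd_n$. The ES forms an estimate $\hat g^{(t)}$ and sets $\theta^{(t+1)}=\theta^{(t)}-\eta\hat g^{(t)}$.

Let $\mathbf k=(k_1,\dots,k_N)$ with $1\le k_n\le d_n$. We call $x=(x_1,\dots,x_N)$ *$\mathbf k$-sparse* if each $x_n$ has at most $k_n$ nonzero entries. We assume only that $g^{(t)}$ is $\mathbf k$-sparse. This holds, for instance, if each device keeps at most $k_n/M$ entries of task $n$.

### B. Over-the-Air Channel Model

Every device applies the same matrix $A$ to its weighted update and inverts its channel gain, as in [1], [2]. After scaling, the ES receives

$$y^{(t)}=Ag^{(t)}+\nu^{(t)},\tag{2}$$

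where $\nu^{(t)}$ is the channel noise. The number of rows of $A$ is the number of real channel uses per round.

We call $A$ a *$(\mathbf k,\delta)$-isometry* if

$$\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2\quad\text{for all $\mathbf k$-sparse }x.\tag{3}$$

For one task, this is the restricted isometry property [14]. We write $3\mathbf k$ for the vector with entries $\min(3k_n,d_n)$, and we define

$$H(\mathbf k)=\sum_{n=1}^Nk_n\ln(ed_n/k_n).\tag{4}$$

## III. Interleave-Division OA-FMTL Framework

### A. Transceiver Design

*1) Transmitter Design:* Task $n$ comes with a compression matrix $\Phi_n\in\mathbb R^{s_n\times d_n}$. We call $\Phi_n$ *$\mu$-flat* if its entries are at most $\mu/\sqrt{s_n}$ in absolute value. Normalized partial DCT matrices are $\sqrt2$-flat, and normalized partial Hadamard matrices are $1$-flat.

Fix a common length $s\ge\max\{2,s_1,\dots,s_N\}$. The transmitter takes three steps.

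- *Spreading.* Repeat each row of $\Phi_n$ exactly $\lfloor s/s_n\rfloor$ times, divide by $\lfloor s/s_n\rfloor^{1/2}$, and append zero rows. This gives $\tilde B_n\in\mathbb R^{s\times d_n}$ with $\|\tilde B_nx_n\|=\|\Phi_nx_n\|$.
- *Centering.* Set $B_n=P\tilde B_n$, where $P=I-\mathbf 1\mathbf 1^T/s$. The removed component $\mathbf 1^T\tilde B_nx_n/\sqrt s$ is sent in one separate channel use.
- *Interleaving.* Apply an $s\times s$ permutation matrix $\Pi_n$ and add the tasks. The $\Pi_n$ are independent and uniform, and they are drawn once.

The resulting matrix has $s+N$ rows and acts by

$$Ax=\Big(\sum_{n=1}^N\Pi_nB_nx_n,\ \frac{\mathbf 1^T\tilde B_1x_1}{\sqrt s},\dots,\frac{\mathbf 1^T\tilde B_Nx_N}{\sqrt s}\Big).\tag{5}$$

It follows that

$$\|Ax\|^2=\sum_{n=1}^N\|\Phi_nx_n\|^2+\Gamma(x),\qquad \Gamma(x)=\sum_{n\ne n'}\langle\Pi_nB_nx_n,\Pi_{n'}B_{n'}x_{n'}\rangle.\tag{6}$$

Thus $\Gamma(x)$ is the entire inter-task interference.

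If each $\Phi_n$ consists of $s$ randomly selected rows of the DCT matrix $F$, then (5) is the transmitter of [1] with centering added. Centering cannot be omitted. To see this, take two tasks with $s=d_1=d_2=d$, and let $w=F^T\mathbf 1/\sqrt d$. Then $\Pi_1Fw=\Pi_2Fw$ for all interleavers. Summing the cosines shows that $|w_j|\le C/j$. Without centering, the vector $(w,-w)$ truncated to $k$ entries per task would have an image of norm $O(k^{-1/2})$.

*2) Receiver Design:* The ES alternates a joint linear step with a separate denoising step for each task. Let $\mathcal T$ keep the $k_n$ entries of largest magnitude in block $n$, for every $n$. Starting from $\hat g=0$, the ES runs $J$ iterations of hard thresholding [15]:

$$\hat g\leftarrow\mathcal T\big(\hat g+A^T(y-A\hat g)\big).\tag{7}$$

### B. Analysis of Inter-Task Interference

We measure the structure of the signals by a norm. Let $b_{n,j}\in\mathbb R^{d_n}$ be the $j$-th row of $B_n$. Collect all ways of taking at most one signed row from each task in the set

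$$\mathcal H=\big\{(\epsilon_1b_{1,j_1},\dots,\epsilon_Nb_{N,j_N}):\ \epsilon_n\in\{0,\pm1\},\ j_n\in[s]\big\}.$$

**Assumption 1.** The function $\phi$ is differentiable and is the square of a norm on $\mathbb R^D$, whose dual norm is $\|\cdot\|_*$. For some $\omega>0$ and all $a\in\mathbb R^D$, $h\in\mathcal H$ and $\tau\in\mathbb R$,

$$\phi(a+\tau h)\le\phi(a)+\tau\langle\nabla\phi(a),h\rangle+\tau^2\omega^2.\tag{8}$$

**Theorem 1.** *Let $B_n\in\mathbb R^{s\times d_n}$, $n\in[N]$, be arbitrary matrices with $\mathbf 1^TB_n=0$ that satisfy Assumption 1. Let $\delta\in(0,1/2]$. With probability at least $1-1/s$ over the interleavers, every $x\in\mathbb R^D$ satisfies*

$$|\Gamma(x)|\le\delta\sum_{n=1}^N\|B_nx_n\|^2+C\,\frac{\ln^3(e/\delta)}{\delta}\,\omega^2\|x\|_*^2.\tag{9}$$

*Proof:* See Appendix A. ∎

The theorem assumes no isometry property and no relation between the tasks. Their matrices may even coincide. For sparse updates, we obtain the following result.

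**Theorem 2.** *Let $\delta_0\in[0,1)$ and $\delta\in(0,1/2]$.*

*(a) Suppose that each $\Phi_n$ is $\mu$-flat and is a $(k_n,\delta_0)$-isometry. If*

$$s\ge\max\Big\{s_1,\dots,s_N,\ C\mu^2\,\frac{\ln^3(e/\delta)}{\delta^2}\,H(\mathbf k)\Big\},\tag{10}$$

*then $A$ is a $(\mathbf k,\delta_0+\delta)$-isometry with probability at least $1-1/s$.*

*(b) If $k_n\ge2$ for all $n$, then every $(\mathbf k,1/2)$-isometry, however constructed, has at least $H(\mathbf k)/44$ rows.*

*Proof:* See Appendix B. ∎

Since $N\le H(\mathbf k)$, the total cost for fixed $\mu$ and $\delta$ is $O(\max_ns_n+H(\mathbf k))$. TDM with the same matrices costs $\sum_ns_n$. Tasks can therefore be added, at one extra channel use each, until $H(\mathbf k)$ reaches a constant fraction of the length already used by one task. Beyond that point, the cost is within a constant factor of the bound in part (b).

**Remark 1.** Other choices of $\phi$ give Theorem 2(a) for other signal models, as verified in Appendix B.

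- *Pooled sparsity.* Suppose that the tasks have $K$ nonzero entries in total, divided arbitrarily, and that each $\Phi_n$ is a $(\min(K,d_n),\delta_0)$-isometry. Then $H(\mathbf k)$ is replaced by $K\ln(eD/K)$.
- *Low-rank updates.* Suppose that $x_n$ is a $q_n\times q_n$ matrix of rank at most $r_n$, and that $\Phi_n$ satisfies (3) with $\delta_0$ on such matrices. In place of flatness, suppose that the rows of $\Phi_n$, viewed as matrices, have operator norm at most $\mu\sqrt{q_n/s_n}$. Then $H(\mathbf k)$ is replaced by $\sum_nr_nq_n\ln(eq_n/r_n)$.

Already for two tasks, Theorem 2 gives an uncertainty principle that holds up to linear sparsity.

**Corollary 1.** *For all $\mu\ge1$ and $\delta\in(0,1/2]$, there is $\varepsilon>0$ with the following property. Let $U$ and $V$ be any $\mu$-flat orthogonal $d\times d$ matrices, and let $\Pi$ be a uniform permutation matrix. With probability at least $1-1/d$, every submatrix of $U^T(\Pi-\mathbf 1\mathbf 1^T/d)V$ with at most $\varepsilon d$ rows and columns has operator norm at most $\delta$.*

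*Proof:* Apply Theorem 2(a) with $\Phi_1=U$, $\Phi_2=V$, $s=d$ and $\delta_0=0$. With $\Pi=\Pi_1^T\Pi_2$, we have $\Gamma(x)=2x_1^TU^T\Pi PVx_2$. This is at most $2\delta$ in absolute value for all $\varepsilon d$-sparse unit vectors $x_1$ and $x_2$. ∎

### C. Convergence Analysis

We next show that one successful draw of the interleavers controls the whole training run.

**Assumption 2.** Each $\mathcal L_n$ is $\Omega$-strongly convex and has an $L$-Lipschitz gradient. The learning rate is $\eta=1/L$.

**Lemma 1.** *Let $A$ be a $(3\mathbf k,1/4)$-isometry. For every $\mathbf k$-sparse $g$ and every $\nu$, the output of (7) on $y=Ag+\nu$ satisfies*

$$\|\hat g-g\|\le2^{-J}\|g\|+5\|\nu\|.\tag{11}$$

*Proof:* We follow [15]. Let $b=\hat g+A^T(y-A\hat g)$, and let $\hat g^+=\mathcal T(b)$, which is a nearest $\mathbf k$-sparse vector to $b$. Let $S$ be the union of the supports of $\hat g^+$ and $g$. Then $\|\hat g^+-b_S\|\le\|g-b_S\|$, so $\|\hat g^+-g\|\le2\|(b-g)_S\|$. Since $b-g=(I-A^TA)(\hat g-g)+A^T\nu$, the isometry property gives

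$$\|\hat g^+-g\|\le\tfrac12\|\hat g-g\|+\sqrt5\,\|\nu\|.$$

Iterating proves (11). ∎

Let $e^{(t)}=\nabla\mathcal L(\theta^{(t)})-g^{(t)}$ be the error due to sparsification and device scheduling. This error is present even on an ideal link.

**Theorem 3.** *Suppose that Assumption 2 holds, and that the hypotheses of Theorem 2(a) hold for $3\mathbf k$ with $\delta_0=\delta=1/8$. Let $\Upsilon=1-\Omega/L$ and $\mathcal L^\star=\min\mathcal L$. With probability at least $1-1/s$ over the interleavers, for all rounds $t$ and all noise sequences,*

$$\mathcal L(\theta^{(t+1)})-\mathcal L^\star\le\Upsilon^t\big(\mathcal L(\theta^{(1)})-\mathcal L^\star\big)+\frac3{2L}\sum_{\tau=1}^t\Upsilon^{t-\tau}\Big(\|e^{(\tau)}\|^2+4^{-J}\|g^{(\tau)}\|^2+25\|\nu^{(\tau)}\|^2\Big).\tag{12}$$

*Proof:* Smoothness and strong convexity give the standard recursion [16]

$$\mathcal L(\theta^{(t+1)})-\mathcal L^\star\le\Upsilon\big(\mathcal L(\theta^{(t)})-\mathcal L^\star\big)+\frac1{2L}\|\nabla\mathcal L(\theta^{(t)})-\hat g^{(t)}\|^2.$$

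On the event of Theorem 2(a), Lemma 1 applies to every $g^{(t)}$, however it depends on $A$. Insert (11) and unroll the recursion. ∎

The corresponding bound in [1] contains a recovery error supplied by state evolution. In (12), its place is taken by the channel noise and a term that vanishes geometrically in $J$. Without noise, and as $J\to\infty$, every aggregate is recovered exactly.

## IV. Comparison with Baseline Schemes

We now let all tasks have length $d$ and sparsity $k$, and let all of them use the DCT. We compare (5) with two baselines.

- *Scheme I (TDM).* Task $n$ has its own slot and sends $s_n$ uniformly selected distinct rows of $F$.
- *Scheme II (scrambling).* The ES receives $\sum_nD_nFx_n$, where the $D_n$ are diagonal matrices of independent uniform signs. It also receives one arbitrary additional linear measurement of each task.

We say that a scheme *fails* if two distinct $\mathbf k$-sparse vectors give the same noiseless output. In that case, no decoder can recover both.

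**Theorem 4.** *There is $c_0>0$ with the following property. Let $d\to\infty$ through powers of two, let $N\ge2$ satisfy $N\ln N=o(\ln d)$, and let $k=\lfloor c_0d/(N\ln 2N)\rfloor$.*

*(a) With $\Phi_n=F$ and $s=d$, the matrix (5) takes $d+N$ channel uses and is a $(3\mathbf k,1/4)$-isometry with probability at least $1-1/d$.*

*(b) For every fixed $\varepsilon>0$, Scheme I with at most $(1-\varepsilon)Nd$ channel uses fails with probability tending to one.*

*(c) Scheme II fails with probability tending to one.*

*Proof:* See Appendix C. ∎

The proof of (b) also shows that even a single task needs $(1-o(1))d$ randomly selected rows. In this regime, superposition therefore costs $(1+o(1))d$ channel uses, and TDM costs $(1+o(1))Nd$. Part (c) shows that the gain comes from the reordering of the rows, and that superposition with random signs does not achieve it.

A gain also appears at much lower sparsity for the Walsh–Hadamard transform. Let $k$ and $d$ be powers of two with $\min(k,d/k)\ge\ln^Cd$. At fixed distortion, one task needs on the order of $k\ln k\ln(d/k)$ random rows [17], and this many suffice [11]. Theorem 2 reduces the cost of $N$ tasks from $\Theta(Nk\ln k\ln(d/k))$ to $O(k\ln(d/k)(N+\ln k))$.

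These gains concern uniform recovery with the given compression matrices. TDM with dense Gaussian matrices also takes $O(H(\mathbf k))$ channel uses [14]. By Theorem 2(b), no isometry improves on that by more than a constant factor. Interleaving reaches this order while keeping the transform that each task already uses.

## V. Conclusion

We bounded the interference between randomly interleaved tasks, uniformly over all signals and for arbitrary compression matrices. For flat matrices, the channel cost is the larger of the single-task cost and the information-theoretic minimum, up to a constant factor. This yields an $N$-fold saving for the DCT in an explicit regime, and a convergence guarantee with fixed matrices.

Our constants are large, so the results do not explain the finite-size experiments in [1]. We also do not establish the state evolution of the turbo receiver used there. Finally, we do not know whether the factor $\ln^3(e/\delta)$ in (9) can be removed.

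## Appendix A: Proof of Theorem 1

By scaling the $B_n$, we may take $\omega=1$. By homogeneity, it suffices to consider $x\in\mathcal X=\{x:\|x\|_*\le1\}$. Setting $a=0$ in (8) gives $\phi(h)\le1$, so

$$|\langle h,x\rangle|\le1\qquad(h\in\mathcal H,\ x\in\mathcal X).\tag{13}$$

Write $E(x)=\sum_n\|B_nx_n\|^2$. Let $\gamma\in(0,1/2]$ be chosen later, and put $\Lambda=\ln(e/\gamma)$ and $q_0=\lceil\log_2(1/\gamma)\rceil$.

For $\mathcal I\subseteq[N]$, let $y_{\mathcal I}=\sum_{n\in\mathcal I}\Pi_nB_nx_n$. Until the last subsection, we fix $\mathcal I$ and condition on the interleavers outside $\mathcal I$. The interfering signal $z=y_{\mathcal I^c}$ then has entries $z_i=\langle h_i,x\rangle$, where $h_1,\dots,h_s\in\mathcal H$ are fixed.

### A. Describing the Interfering Signal

**Lemma 2.** *To each $x\in\mathcal X$ we can assign multisets $\mathcal M_1,\mathcal M_2,\dots$ of elements of $[s]\times\{\pm1\}$, of sizes $t_1,t_2,\dots$, and vectors $\hat z^0=0,\hat z^1,\hat z^2,\dots$, such that $\hat z^l$ depends only on $\mathcal M_1,\dots,\mathcal M_l$ and*

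$$\|z-\hat z^l\|_\infty\le2^{-l}\quad(l\ge0),\qquad\sum_{l\ge1}t_l4^{-l}\le1.\tag{14}$$

*Proof:* The case $l=0$ is (13). Start with $a=0$ and run stages $l=1,2,\dots$ without resetting $a$. In stage $l$, as long as some $i$ has $|z_i-\langle h_i,\nabla\phi(a)\rangle|>2^{-l}$, take the least such $i$. Let $\epsilon$ be the sign of the difference, replace $a$ by $a+\epsilon2^{-l-1}h_i$, and add $(i,\epsilon)$ to $\mathcal M_l$.

The potential $\phi(a)-\langle a,x\rangle$ starts at zero and is always at least $-1/4$. By (8), each update in stage $l$ changes it by at most

$$-2^{-l-1}2^{-l}+4^{-l-1}=-4^{-l}/4.$$

Hence every stage ends, and $\sum_lt_l4^{-l}\le1$. At the end of stage $l$, set $\hat z_i^l=\langle h_i,\nabla\phi(a)\rangle$. The vector $a$ is a sum of the updates, so it is determined by the multisets. ∎

Let $l(i)$ be the least $l\ge1$ with $|\hat z_i^l|>2^{1-l}$. It is finite exactly when $z_i\ne0$. In that case, (14) gives

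$$|z_i|>2^{-l(i)},\qquad|\hat z_i^{l(i)}|\le7\cdot2^{-l(i)}.$$

The second bound uses $|\hat z_i^{l(i)-1}|\le2^{2-l(i)}$ and $\|\hat z^l-\hat z^{l-1}\|_\infty\le3\cdot2^{-l}$. Define

$$v_i^0=\tfrac17\hat z_i^{l(i)},\qquad v_i^q=\tfrac17\big(\hat z_i^{l(i)+q}-\hat z_i^{l(i)+q-1}\big)\quad(1\le q\le q_0),$$

with $v_i^q=0$ if $z_i=0$. Put $\tilde z=7\sum_{q=0}^{q_0}v^q$. The sum telescopes, so

$$|z_i-\tilde z_i|\le2^{-l(i)-q_0}\le\gamma|z_i|.\tag{15}$$

For each $q$, the sets $R_l^q=\{i:l(i)=l-q\}$, $l\ge1$, are disjoint and cover the support of $v^q$. Both $R_l^q$ and the values of $v^q$ on it are determined by $\mathcal M_1,\dots,\mathcal M_l$. Moreover,

$$|v_i^q|\le2^{-l}\quad(i\in R_l^q),\qquad\sum_l|R_l^q|4^{-l}\le4^{-q}\|z\|^2.\tag{16}$$

### B. Revealing the Interleavers

We first treat signed interleavers. Let $Q_n$, $n\in\mathcal I$, be independent matrices whose $i$-th row is $\sigma_{ni}\mathsf e_{\pi_n(i)}^T$. Here $\pi_n$ is a uniform permutation, the $\sigma_{ni}$ are independent uniform signs, and $\mathsf e_j$ is the $j$-th standard basis vector.

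**Lemma 3.** *With probability at least $1-s^{-2}$, every $x\in\mathcal X$ satisfies*

$$\Big|\sum_{n\in\mathcal I}\langle Q_nB_nx_n,\tilde z\rangle\Big|\le C_1\big(\gamma E(x)+\gamma\|z\|^2+\Lambda^3/\gamma\big).\tag{17}$$

*Proof:* We proceed in five steps.

*Step 1: A smoothed norm.* Let $B=\operatorname{diag}(B_1,\dots,B_N)$. For $w=(w_1,\dots,w_N)\in\mathbb R^{Ns}$, define

$$\Psi(w)=\min_{f\in\mathbb R^{Ns}}\big\{\|w-f\|^2+\gamma^2\phi(B^Tf)\big\}.$$

The function $\sqrt\Psi$ is a seminorm, and $\Psi(w)\le\|w\|^2$. Let $f$ be the minimizer. Writing $w=(w-f)+f$ and using the Cauchy–Schwarz inequality, we get

$$|\langle w,Bx\rangle|\le\sqrt{\Psi(w)}\,\sqrt{E(x)+\gamma^{-2}}\qquad(x\in\mathcal X).\tag{18}$$

Put $u=u(w)=2(w-f)$. The optimality condition is $u=\gamma^2B\nabla\phi(B^Tf)$. Let $p=(\epsilon_n\mathsf e_{j_n})_{n\in[N]}$ with $\epsilon_n\in\{0,\pm1\}$, so that $B^Tp\in\mathcal H$. Using $f+\tau p$ as a candidate in the definition of $\Psi(w+\tau p)$ and applying (8), we obtain

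$$\Psi(w+\tau p)\le\Psi(w)+\tau\langle u,p\rangle+\gamma^2\tau^2,\qquad\|u\|^2\le4\Psi(w).\tag{19}$$

*Step 2: Inserting one row.* Split $[s]$ into two fixed sets, each of size at most $\lceil s/2\rceil$. Fix one of them, $\mathcal S$, and fix $q\le q_0$. Let $v$ equal $v^q$ on $\mathcal S$ and zero elsewhere, and write

$$R_l=R_l^q\cap\mathcal S,\qquad r_l=|R_l|,\qquad\rho_l=r_1+\dots+r_l.$$

We build two vectors $w,w'\in\mathbb R^{Ns}$, starting from zero. We process the batches $R_1,R_2,\dots$ in turn, and the rows of each batch in increasing order. For a row $i\in R_l$, we first compute $u=u(w)$. We then reveal $\pi_n(i)$ and $\sigma_{ni}$ for all $n\in\mathcal I$, and let $U_n$ be entry $\pi_n(i)$ of block $n$ of $u$. The vector $v_i\sigma_{ni}\mathsf e_{\pi_n(i)}$ is added to $w_n$ if $|U_n|\le2^{-l}$, and to $w_n'$ otherwise. At the end, $w_n+w_n'=Q_n^Tv$ for $n\in\mathcal I$, and the other blocks are zero.

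We track $V=\Psi(w)+\|w'\|^2$. Since $\pi_n$ is injective, each addition to $w'_n$ occupies a new position. By (19), row $i$ increases $V$ by at most $\gamma^24^{-l}+\sum_{n\in\mathcal I}\xi_n$, where

$$\xi_n=\begin{cases}v_i\sigma_{ni}U_n,&|U_n|\le2^{-l},\\ v_i^2,&|U_n|>2^{-l}.\end{cases}$$

Now fix a sequence $\mathcal M_1,\dots,\mathcal M_l$ that arises from some $x\in\mathcal X$. The rows and values in the first $l$ batches are then deterministic. For $\vartheta\ge0$, averaging over the sign gives

$$\mathbb E_{\sigma_{ni}}e^{\vartheta4^l\xi_n}\le1+(e^\vartheta-1)4^lU_n^2.$$

In the first case, this follows from $\cosh(\vartheta\beta)-1\le\beta^2(\cosh\vartheta-1)$ with $\beta=2^l|U_n|\le1$. In the second case, it follows from $4^lv_i^2\le1<4^lU_n^2$.

Given the past, the pairs $(\pi_n(i),\sigma_{ni})$ are independent over $n$, and each $\pi_n(i)$ is uniform on at least $s/2$ positions. Hence $\sum_n\mathbb E[U_n^2\mid\text{past}]\le2\|u\|^2/s\le8V/s$. Let $Y$ and $Y^+$ be the values of $4^lV$ before and after row $i$. We conclude that

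$$\mathbb E\big[e^{\vartheta Y^+}\mid\text{past}\big]\le\exp\Big(\vartheta\gamma^2+\Big[\vartheta+\frac8s(e^\vartheta-1)\Big]Y\Big).\tag{20}$$

*Step 3: Inserting one batch.* Let $\lambda(\rho)=\ln(e+s/\rho)$, and suppose that $r_l\ge1$. Define

$$\vartheta_0=\tfrac12e^{-16}\lambda(\rho_l),\qquad\vartheta_{j+1}=\vartheta_j+\frac8s(e^{\vartheta_j}-1),\qquad\kappa_l=\frac{16r_l}{\sqrt{s\rho_l}}\le16.$$

As long as $\vartheta_j\le\lambda(\rho_l)/2$, we have

$$e^{\vartheta_j}-1\le\vartheta_je^{\vartheta_j}\le2\vartheta_j\sqrt{s/\rho_l},$$

and so $\vartheta_{j+1}\le\vartheta_j(1+16/\sqrt{s\rho_l})$. By induction, $\vartheta_j\le e^{\kappa_l}\vartheta_0\le\lambda(\rho_l)/2$ for all $j\le r_l$.

Let $V_l$ be the value of $V$ after batch $l$, with $V_0=0$. Applying (20) backwards through the batch gives

$$\mathbb E\exp\Big(\vartheta_04^l\big[V_l-e^{\kappa_l}(V_{l-1}+\gamma^2r_l4^{-l})\big]\Big)\le1.$$

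By Markov's inequality, for any $\Xi_l>0$, with probability at least $1-e^{-\Xi_l}$,

$$V_l\le e^{\kappa_l}\big(V_{l-1}+\gamma^2r_l4^{-l}\big)+2e^{16}\,4^{-l}\,\frac{\Xi_l}{\lambda(\rho_l)}.\tag{21}$$

The divisor $\lambda(\rho_l)$ is the gain due to the permutations. It will offset the cost of naming rows in Lemma 2.

*Step 4: The union bound.* With the convention $0\cdot\lambda(0)=0$, take

$$\Xi_l=4\sum_{j\le l}t_j\lambda(t_j)+2l+\ln\big(2(q_0+1)s^2\big).$$

The number of multisets of size $t\ge1$ is

$$\binom{2s+t-1}{t}\le\big(e(1+2s/t)\big)^t\le e^{3t\lambda(t)}.$$

The sum of $e^{-4t\lambda(t)}$ over all multisets is therefore at most $\sum_{t\ge0}e^{-t}\le e$. Now sum $e^{-\Xi_l}$ over all sequences $\mathcal M_1,\dots,\mathcal M_l$, all $l\ge1$, all $q\le q_0$, and both choices of $\mathcal S$. The total is at most $s^{-2}$. Thus, with probability at least $1-s^{-2}$, inequality (21) holds for every nonempty batch of every $x\in\mathcal X$. We work on this event.

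*Step 5: Summing over the batches.* Over the nonempty batches, $\sum_lr_l/\sqrt{\rho_l}\le2\sqrt s$, so $\sum_l\kappa_l\le32$. Iterating (21), we find that the final value of $V$ satisfies

$$V\le C\sum_{l:\,r_l\ge1}4^{-l}\Big(\gamma^2r_l+\frac{\Xi_l}{\lambda(\rho_l)}\Big).\tag{22}$$

For $t,\rho>0$, we have $\lambda(\rho)\ge1$ and $\lambda(t)\le\lambda(\rho)+\max\{0,\ln(\rho/t)\}$. For $\beta\in(0,1]$, the last term is at most $\ln(1/\beta)+\beta\rho/t$. Hence

$$\frac{t\lambda(t)}{\lambda(\rho)}\le t\ln(e/\beta)+\beta\rho.\tag{23}$$

Apply (23) to each $t_j\ge1$ with $\beta=\gamma^22^{j-l}$. Apply it also to $\ln s\le\lambda(1)$, with $t=1$ and $\beta=\gamma^2$. This gives

$$\frac{\Xi_l}{\lambda(\rho_l)}\le C\Big(\gamma^2\rho_l+\Lambda+l+\sum_{j\le l}t_j(\Lambda+l-j)\Big).$$

By (16), we have $\sum_l4^{-l}\rho_l\le\frac434^{-q}\|z\|^2$. By (14),

$$\sum_l4^{-l}\sum_{j\le l}t_j(\Lambda+l-j)\le C\Lambda\sum_jt_j4^{-j}\le C\Lambda.$$

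Therefore (22) yields $V\le C(\gamma^24^{-q}\|z\|^2+\Lambda)$.

Finally, $\sqrt{\Psi(w+w')}\le\sqrt{\Psi(w)}+\|w'\|\le\sqrt{2V}$. Let $\tilde w$ have blocks $Q_n^T\tilde z$ for $n\in\mathcal I$ and zero blocks otherwise. Summing over both choices of $\mathcal S$ and the $q_0+1\le C\Lambda$ values of $q$, we obtain

$$\sqrt{\Psi(\tilde w)}\le C\big(\gamma\|z\|+\Lambda^{3/2}\big).$$

The left side of (17) equals $|\langle\tilde w,Bx\rangle|$. Inequality (18), together with $2ab\le a^2/\gamma+\gamma b^2$, now proves (17). ∎

### C. Removing the Signs

**Lemma 4.** *Let $\Pi$ be a uniform $s\times s$ permutation matrix, and let $Q$ be a uniform signed one. Every convex function $G$ on $s\times s$ matrices satisfies $\mathbb E\,G(\Pi P/4)\le\mathbb E\,G(Q)$.*

*Proof:* Let row $i$ of $\Pi$ be $\mathsf e_{\pi(i)}^T$. Independently of $\Pi$, choose uniformly at random $\lfloor s/2\rfloor$ disjoint ordered pairs $(i_a,i_a')$ in $[s]$. Put $j_a=\pi(i_a)$ and $j_a'=\pi(i_a')$, and define

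$$W=\sum_a(\mathsf e_{i_a}-\mathsf e_{i_a'})(\mathsf e_{j_a}-\mathsf e_{j_a'})^T=\sum_a(\mathsf e_{i_a}-\mathsf e_{i_a'})(\mathsf e_{i_a}-\mathsf e_{i_a'})^T\Pi.$$

Then $\mathbb E[W\mid\Pi]=cP\Pi=c\Pi P$, where $c=2\lfloor s/2\rfloor/(s-1)\ge1$.

The pairs $(j_a,j_a')$ are uniform and independent of the pairs $(i_a,i_a')$. Exchanging $j_a$ and $j_a'$ preserves their law and negates the $a$-th term. We may therefore multiply the terms of $W$ by independent uniform signs $\sigma_a$ without changing its law. After this change, $W$ is a sum of four matrices, each distributed as $Q_0=\sum_a\sigma_a\mathsf e_{i_a}\mathsf e_{j_a}^T$.

Completing $Q_0$ at random gives a uniform signed permutation matrix $Q$ with $\mathbb E[Q\mid Q_0]=Q_0$. By convexity,

$$\mathbb E\,G(\Pi P/4)\le\mathbb E\,G\big(W/(4c)\big)\le\mathbb E\,G(Q_0/c)\le\mathbb E\,G(Q/c)\le\mathbb E\,G(Q).$$

The last step uses $c\ge1$ and the fact that $Q$ and $-Q$ have the same law. ∎

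### D. Averaging over the Partition

For $s\times s$ matrices $X=(X_n)_{n\in\mathcal I}$, define

$$G_{\mathcal I}(X)=\sup_{x\in\mathcal X}\Big[\Big|\sum_{n\in\mathcal I}\langle X_nB_nx_n,\tilde z\rangle\Big|-C_1\big(\gamma E(x)+\gamma\|z\|^2+\Lambda^3/\gamma\big)\Big]_+.$$

This function is convex in $X$, because $z$ and $\tilde z$ do not depend on $X$. At $X=(Q_n)$, it vanishes with probability at least $1-s^{-2}$, by Lemma 3. By (13) and (15), it is always at most $2s$ there. Its mean is thus at most $2/s$.

Apply Lemma 4 to one $n\in\mathcal I$ at a time. We find that

$$G^\circ_{\mathcal I}:=G_{\mathcal I}\big((\Pi_nP/4)_{n\in\mathcal I}\big)$$

also has mean at most $2/s$. We now remove the conditioning and let $\mathcal I$ be a uniform random subset of $[N]$. By Markov's inequality, $\mathbb E_{\mathcal I}G^\circ_{\mathcal I}\le2$ with probability at least $1-1/s$ over the interleavers.

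Since $PB_n=B_n$, the definition of $G^\circ_{\mathcal I}$ and (15) give, for all $\mathcal I$ and all $x\in\mathcal X$,

$$|\langle y_{\mathcal I},y_{\mathcal I^c}\rangle|\le4C_1\big(\gamma E(x)+\gamma\|y_{\mathcal I^c}\|^2+\Lambda^3/\gamma\big)+4G^\circ_{\mathcal I}+\gamma\|y_{\mathcal I}\|\,\|y_{\mathcal I^c}\|.$$

Average this over $\mathcal I$, using

$$\mathbb E_{\mathcal I}\langle y_{\mathcal I},y_{\mathcal I^c}\rangle=\frac{\Gamma(x)}4,\qquad\mathbb E_{\mathcal I}\|y_{\mathcal I}\|^2=\mathbb E_{\mathcal I}\|y_{\mathcal I^c}\|^2=\frac{E(x)}2+\frac{\Gamma(x)}4.$$

On the above event, for some $C_2\ge1$ and all $x\in\mathcal X$,

$$|\Gamma(x)|\le C_2\big(\gamma E(x)+\gamma|\Gamma(x)|+\Lambda^3/\gamma\big).$$

Choosing $\gamma=\delta/(2C_2)$ and rearranging gives (9). ∎

## Appendix B: Proof of Theorem 2

*Part (a).* For $p\ge2$, the $\ell_p$ norm and the Schatten $p$-norm are differentiable away from zero and satisfy [18]

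$$\tfrac12\big(\|a+b\|_p^2+\|a-b\|_p^2\big)\le\|a\|_p^2+(p-1)\|b\|_p^2.$$

Thus $\tau\mapsto\|a+\tau b\|_p^2-(p-1)\tau^2\|b\|_p^2$ is concave and lies below its tangent at zero. Take

$$\phi(a)=\sum_nk_n^{1-2/p_n}\|a_n\|_{p_n}^2,\qquad p_n=2\ln(ed_n/k_n).$$

Spreading gives entries of size at most $\sqrt2\mu/\sqrt s$, and centering at most doubles this bound. Since $(d_n/k_n)^{2/p_n}\le e$, we have

$$\sum_n(p_n-1)\,k_n^{1-2/p_n}d_n^{2/p_n}\,\frac{8\mu^2}s\le\frac{16e\mu^2H(\mathbf k)}s.$$

Assumption 1 therefore holds with $\omega^2=16e\mu^2H(\mathbf k)/s$.

Let $1/p_n+1/p_n'=1$. For $\mathbf k$-sparse $x$, Hölder's inequality gives

$$\|x\|_*^2=\sum_nk_n^{2/p_n-1}\|x_n\|_{p_n'}^2\le\|x\|^2.$$

Also, $\sum_n\|B_nx_n\|^2\le\sum_n\|\Phi_nx_n\|^2\le2\|x\|^2$. Theorem 1 with $\delta/4$ in place of $\delta$, combined with (10), shows that $|\Gamma(x)|\le\delta\|x\|^2$. The claim follows from (6).

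The same computation proves Remark 1. For pooled sparsity, take $\phi(a)=K^{1-2/p}\|a\|_p^2$ with $p=2\ln(eD/K)$. For low rank, take $\phi(a)=\sum_nr_n^{1-2/p_n}\|a_n\|_{p_n}^2$ with Schatten norms and $p_n=2\ln(eq_n/r_n)$.

*Part (b).* We use a weighted form of the standard packing argument [14]. In block $n$, choose $j_n=\lfloor k_n/2\rfloor$ disjoint sections of length $\lfloor d_n/j_n\rfloor$, and let $a_n=2\lfloor d_n/j_n\rfloor\ge4$. A *word* is a vector with exactly one nonzero entry in each section, equal to $\pm\sqrt{\ln a_n}$, and no other nonzero entries. Each section of block $n$ thus has $a_n$ possible values. Every word has squared norm

$$H'=\sum_nj_n\ln a_n\ge H(\mathbf k)/6,$$

and differences of words are $\mathbf k$-sparse.

Compare a fixed word with a uniformly random one. Let $S$ be the sum of the weights $\ln a_n$ over the sections in which they agree. Then $\mathbb Ee^S\le2^{\sum_nj_n}\le e^{H'/2}$, so $\Pr(S\ge3H'/4)\le e^{-H'/4}$. The squared distance between the two words is at least $2(H'-S)$. A greedy choice therefore gives at least $e^{H'/4}$ words at pairwise squared distance at least $H'/2$.

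Under a $(\mathbf k,1/2)$-isometry with $s'$ rows, their images have norm at most $\sqrt{3H'/2}$ and are at distance at least $\sqrt{H'}/2$ from each other. Comparing volumes gives $e^{H'/4}\le6^{s'}$. Hence $s'\ge H(\mathbf k)/(24\ln6)\ge H(\mathbf k)/44$. ∎

## Appendix C: Proof of Theorem 4

*Part (a).* The matrix $F$ is orthogonal and $\sqrt2$-flat. For small $c_0$,

$$H(3\mathbf k)=3Nk\ln\frac{ed}{3k}\le Cc_0\ln(1/c_0)\,d.$$

Theorem 2(a) thus applies with $s=d$, $\delta_0=0$ and $\delta=1/4$, once $c_0$ is small enough.

*Sparse vectors with sparse transforms.* For the other two parts, we adapt the Dirac comb argument for the Fourier matrix [19] to the DCT. Index rows and columns by $0,\dots,d-1$, and put $\chi_b=\pi(2b+1)/(2d)$. Row $a$ of $F$ is proportional to $(\cos a\chi_b)_b$.

Let $r$ be the least power of two with $r\ge\max\{2,d/k\}$, so that $r=o(\ln d)$. The set

$$T=\{b:\ b\equiv0\text{ or }-1\pmod r\}$$

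has $2d/r\le2k$ elements. Since the cosine is even, every integer $c$ satisfies

$$\sum_{b\in T}\cos c\chi_b=\operatorname{Re}\Big(e^{\mathrm ic\pi/(2d)}\sum_{j=-d/r}^{d/r-1}e^{\mathrm i\pi cjr/d}\Big).$$

This vanishes unless $2d/r$ divides $c$.

For $0<a<d/r$, let $x^a$ equal $\cos a\chi_b$ for $b\in T$ and zero elsewhere. It is nonzero, since its entry at $b=0$ is positive. By the product formula for cosines, $Fx^a$ is supported on

$$Z_a=\{a'\in\{0,\dots,d-1\}:\ a'\equiv\pm a\pmod{2d/r}\}.$$

These $d/r-1$ sets are disjoint, and each has $r$ elements. In particular, the vectors $x^a$ are linearly independent. Every vector supported on $T$ is a difference of two $k$-sparse vectors.

*Part (b).* Some task omits at least $\varepsilon d$ rows. For large $d$, a given $Z_a$ is omitted entirely with probability at least $(\varepsilon/2)^r=d^{-o(1)}$. The expected number of omitted sets is therefore at least $d^{1-o(1)}$. Under sampling without replacement, these events are pairwise negatively correlated. By Chebyshev's inequality, some $Z_a$ is omitted with probability tending to one. Then $x^a$ lies in the kernel of that task's matrix, and Scheme I fails.

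*Part (c).* The signs in $D_1$ and $D_2$ agree on $Z_a$ with probability $2^{-r}=d^{-o(1)}$, independently for different $a$. With probability tending to one, they agree on at least three of these sets. Some nonzero combination $x$ of the three corresponding vectors $x^a$ is annihilated by the additional measurements of tasks 1 and 2. It also satisfies $D_1Fx=D_2Fx$. Hence $(x,-x,0,\dots,0)$ produces the zero output. Since $x$ is supported on $T$, Scheme II fails. ∎

## References

[1] H. Ma, X. Yuan, D. Fan, Z. Ding, X. Wang, and J. Fang, "Over-the-air federated multi-task learning," arXiv:2106.14229, 2021.

[2] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, 2020.

[3] J. Ma, X. Yuan, and L. Ping, "Turbo compressed sensing with partial DFT sensing matrix," *IEEE Signal Process. Lett.*, vol. 22, no. 2, 2015.

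[4] L. Ping, L. Liu, K. Wu, and W. K. Leung, "Interleave-division multiple-access," *IEEE Trans. Wireless Commun.*, vol. 5, no. 4, 2006.

[5] M. B. McCoy and J. A. Tropp, "The achievable performance of convex demixing," arXiv:1309.7478, 2013.

[6] J. Romberg and R. Neelamani, "Sparse channel separation using random probes," *Inverse Problems*, vol. 26, 2010.

[7] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[8] J. Nelson, E. Price, and M. Wootters, "New constructions of RIP matrices with fast multiplication and fewer rows," in *Proc. SODA*, 2014.

[9] R. Chiclana, "Randomly permuted orthogonal products and fast dimension reduction," arXiv:2608.18557, 2026.

[10] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[11] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

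[12] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue in random regular graphs," in *Proc. STOC*, 1989.

[13] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[15] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[16] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, no. 3, 2012.

[17] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," arXiv:1903.12135, 2019.

[18] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

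[19] A. S. Bandeira, M. E. Lewis, and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," *J. Fourier Anal. Appl.*, vol. 24, 2018.
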